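# Extremes of non-Hermitian random matrices: the intermediate deviation regime beyond Gaussian entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the complex Ginibre ensemble, the probability that all $N$ eigenvalues lie in the disk of radius $1+y/\sqrt{2N}$ decays as $\exp[-\sqrt{2N}\,\phi_I(y)]$, where $\phi_I$ is the intermediate deviation function of Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr. We prove the same law for all matrices with independent, complex, sub-Gaussian entries whose moments agree with the Gaussian ones up to order three. No density is required, so entries $(\pm1\pm i)/\sqrt2$ are allowed. The law holds from any fixed $y$ up to any fixed fraction, less than one, of the distance to the Gumbel regime. It follows from a comparison theorem for holes of arbitrary shape that penetrate the unit disk by at most $O(N^{-1/2})$. Their probabilities equal the Ginibre ones up to a factor $\exp(N^\delta)$, for any $\delta>0$, and a submicroscopic displacement of the boundary. For the same matrices we also obtain the intermediate deviations of the rightmost eigenvalue, which have speed $N^{1/4}$.

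## 1 Introduction and the main results

The extreme eigenvalues of a non-Hermitian matrix decide the stability of the linear dynamics that it generates. Let $z_1,\dots,z_N$ be the eigenvalues of an $N\times N$ random matrix, and set
$$r_{\max}=\max_k|z_k|,\qquad Q_N(w)=\Pr(r_{\max}\le w).$$
The reference model is the Ginibre matrix $G$, with independent complex Gaussian entries of variance $1/N$. Its eigenvalues form a $2d$ Coulomb gas, and Kostlan's formula [2] reads
$$Q_N^{G}(w)=\prod_{k=1}^Nq_k(w),\qquad q_k(w)=\frac1{(k-1)!}\int_0^{Nw^2}s^{k-1}e^{-s}\,ds. \tag{1}$$
Typically $r_{\max}$ has Gumbel fluctuations around a point close to $1+\sqrt{\ln N/(4N)}$ [3]. For fixed $w<1$, $\ln Q_N^G(w)$ is of order $N^2$ [4]. Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr [1] identified the regime that joins these two behaviors (see also [5, §15.5.2]):
$$-\ln Q^G_N\Big(1+\frac y{\sqrt{2N}}\Big)\sim\sqrt{2N}\,\phi_I(y),\qquad \phi_I(y)=-\int_0^\infty\ln\Big(\frac12\operatorname{erfc}(-y-v)\Big)dv. \tag{2}$$
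They found the same intermediate deviation function (IDF) for a large class of radial potentials, for which a product formula like Eq. (1) survives.

The Ginibre ensemble also belongs to a second family, that of matrices with independent entries, and there no such formula exists. Several typical properties are known to be universal in this family: the local edge statistics [6, 7], the Gumbel law [8] and, in the bulk, the perimeter law for the number variance [9]. Some deviation estimates of polynomially small probability are universal too [10]. For large deviations, Han [11] proved $Q_N(w)\le e^{-cN^2}$ for fixed $w<1$ when the entries are sub-Gaussian with a bounded density, and showed that the right large deviation rate can depend on the law of the entries. None of these results determines the stretched exponential probability in Eq. (2). In particular, they do not give the rate at which the probability of stability, $\Pr(r_{\max}\le1)$, vanishes.

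In this paper we consider $X=N^{-1/2}(x_{ab})$, where the $x_{ab}$ are independent complex variables, not necessarily identically distributed, such that
$$\mathbb Ex_{ab}=\mathbb Ex_{ab}^2=\mathbb Ex_{ab}^3=\mathbb Ex_{ab}^2\bar x_{ab}=0,\qquad \mathbb E|x_{ab}|^2=1,\qquad \mathbb Ee^{|x_{ab}|^2/B^2}\le2. \tag{3}$$
The conditions on the third moments hold for every symmetric law.

### 1.1 The largest modulus

**Theorem 1.** *Fix $A,B,\delta>0$ and assume (3). There is $\epsilon=\epsilon(\delta)>0$ such that, uniformly for $-A\le y\le\sqrt{\ln N}$,*
$$-\ln Q_N\Big(1+\frac y{\sqrt{2N}}\Big)=\sqrt{2N}\,\phi_I(y)\,\big(1+O(N^{-\epsilon})\big)+O(N^\delta).$$

The Gumbel regime sits at $y\sim\sqrt{(\ln N)/2}$, and $\phi_I(y)\sim e^{-y^2}/(4\sqrt\pi y^2)$ as $y\to\infty$. Hence Eq. (2) holds for $X$ throughout $-A\le y\le(1-\eta)\sqrt{(\ln N)/2}$, for any $\eta>0$. At $y=0$ we get
$$\Pr(r_{\max}\le1)=e^{-(a+o(1))\sqrt N},\qquad a=\sqrt2\,\phi_I(0)\approx0.478 .$$

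### 1.2 The rightmost eigenvalue

In continuous time, as in May's model [12], stability is governed by the real parts of the eigenvalues.

**Theorem 2.** *Assume (3) with $B$ fixed. For every fixed $y\in\mathbb R$,*
$$-\ln\Pr\Big(\max_k\operatorname{Re}z_k\le1+\frac y{\sqrt{2N}}\Big)\sim(2N)^{1/4}\psi(y),\qquad\psi(y)=\frac1{2\pi}\int_{\mathbb R}\phi_I\Big(y+\frac{s^2}2\Big)ds .$$

Since $\phi_I(y)\sim|y|^3/3$ as $y\to-\infty$, one has $\psi(y)\sim2^{9/2}|y|^{7/2}/(105\pi)$. This matches the behavior near the edge of the Ginibre large deviation function computed by Byun [13].

### 1.3 General walls

Both theorems come from one comparison. For a Borel set $\Omega$, let $P_X(\Omega)$ be the probability that $X$ has no eigenvalue in $\Omega$.

**Theorem 3.** *Fix $A,B,\delta>0$. There are $\epsilon=\epsilon(\delta)>0$ and $N_0=N_0(A,B,\delta)$ with the following property. Let $N\ge N_0$, assume (3), let $\Omega\subset\{|z|\ge1-A/\sqrt N\}$, and let $\Omega^+$ be the open $N^{-1/2-\epsilon}$-neighborhood of $\Omega$. Then*
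$$P_X(\Omega^+)\le e^{N^\delta}P_G(\Omega),\qquad P_G(\Omega^+)\le e^{N^\delta}P_X(\Omega).$$

The proof is a Lindeberg comparison of free energies, and its main difficulty can be seen by counting powers. One entry moves each of the $\sqrt N$ edge eigenvalues by about $N^{-3/4}$ spacings. The resulting fourth-order error is $N^2(\sqrt N\,N^{-3/4})^4=N$, far more than the free energy $\sqrt N$. We therefore need cancellations between eigenvalues, and we need them on an event of probability $e^{-c\sqrt N}$. To obtain them we put sparse test vectors into the partition function. A test vector switches off the wall wherever the resolvent is large in its direction. If many eigenvalues responded coherently, some test vector would gain more energy than it costs, so such configurations carry little weight.

Several ingredients have precedents. Interpolation through mixtures of entry laws is taken from Knowles and Yin [14]. Erdős and Xu [15] compared polynomially small tails for Wigner matrices. The recursion on the Schur form is that of Chalker–Mehlig and Bourgade–Dubach [16]. Delocalization by deleting rows is in the spirit of Rudelson–Vershynin and Nguyen–Vu [17].

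Section 2 constructs the partition functions and reduces Theorem 3 to two propositions. Section 3 treats Gaussian entries and Section 4 general ones. Two auxiliary lemmas, and the deduction of Theorems 1 and 2, are in the appendices.

## 2 A soft wall

Fix a large integer $p$ and put
$$\tau=10/p,\qquad L=12p^2,\qquad\kappa=N^{-1/L},\qquad\ell=\kappa/\sqrt N,\qquad\lambda=2\ln N .$$
Constants $C,c>0$ may depend on $A,B,p$, and $N$ is large in terms of these. We write $f\preceq g$ if $f\le N^{C_0\tau}g$ with an *absolute* constant $C_0$. For vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_4$ the $\ell^4$ norm. From now on $\Omega^+$ is the open $4\ell$-neighborhood of $\Omega$. Proving Theorem 3 for this set suffices, with $\epsilon=1/(2L)$.

### 2.1 Detecting eigenvalues

We need a local detector that remains smooth when eigenvalues collide. It is built in Appendix A.

**Lemma 1.** *There is a function $\varphi$ from finite multisets of $\mathbb C$ to $[0,1]$ with these properties. It depends only on the points of modulus less than $2$. It vanishes on the empty set, and it equals $1$ if some point has modulus at most $1$. On $n$-point multisets it is a smooth function of the first $n$ power sums.*

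A *site* is a point $\zeta_j\in\ell\mathbb Z^2$ with $\operatorname{dist}(\zeta_j,\Omega)\le2\ell$ and $|\zeta_j|\le1+2\ln N/\sqrt N$. The number $M$ of sites satisfies $\lambda M\le N^{1/2+\tau/2}$. Define
$$\varphi_j=\varphi\big(\{(z_k-\zeta_j)/\ell\}_k\big)^p,\qquad V=\lambda\sum_j\varphi_j,\qquad\mathcal Z=\mathbb E\,e^{-V(G)}\ge e^{-\lambda M}.$$
Join two eigenvalues in $\Omega^+$ when their distance is less than $4\ell$, and call the connected components *clusters*. Each $\varphi_j$ involves at most one cluster. Hence $V$ is the sum of its values on the clusters.

### 2.2 Test vectors and partition functions

Let $R(z)=(z-X)^{-1}$. For a unit vector $u$ set
$$s(z,u)=N^{-2\tau}\big(1+N^{-1/2}|u^*R(z)|^2\big),$$
with $s=\infty$ on the spectrum. If $s(z,e_b)\le N^\tau$ for all coordinate vectors $e_b$, then $\|R(z)\|_{HS}\le N/2$. The resolvent identity then gives, for $|z'-z|\le N^{-2}$,
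$$\|R(z')\|\le N,\qquad|u^*R(z')-u^*R(z)|\le N^{-1}|u^*R(z)|. \tag{4}$$

Let $\mathcal T$ be the set of vectors $u=k^{-1/2}\varsigma$, where $\varsigma\in\{0,\pm1,\pm i\}^N$ has exactly $k$ nonzero coordinates and $1\le k\le\sqrt N$. Give $u$ the weight $\varpi_u=N^{-10k}$, and give $\mathcal U\subset\mathcal T$ the weight $\varpi(\mathcal U)=\prod_{u\in\mathcal U}\varpi_u$. Then
$$\sum_u\varpi_u\le5N^{-9},\qquad1\le\sum_{\mathcal U}\varpi(\mathcal U)\le2 .$$

Around each site draw the $L+1$ circles of radii $\ell\big(2+\frac i{L+2}\big)$, $1\le i\le L+1$. On each such circle $\Gamma$ choose a set $\Gamma^\circ$ of $N^2$ equally spaced points. Let $\Theta$ be the $p$-th power of a smooth nonincreasing function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Define
$$S_\Gamma=\sum_{z\in\Gamma^\circ}\ \sum_{u\in\mathcal U\cup\{e_1,\dots,e_N\}}s(z,u)^p,\qquad\theta_\Gamma=\Theta(S_\Gamma)\,\mathbf 1\{\Gamma\text{ encloses at most }L\text{ eigenvalues}\},$$
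$$h_j=\varphi_j\Big(1-\prod_{\Gamma\text{ around }\zeta_j}(1-\theta_\Gamma)\Big),\qquad H(X,\mathcal U)=\lambda\sum_jh_j .$$
Thus $0\le H\le V\le\lambda M$, and each $h_j$ decreases when $\mathcal U$ grows.

To exclude eigenvalues altogether we add a barrier. Choose an $N^{-2}$-net $\Omega^\circ$ in $\Omega\cap\{|z|\le N\}$ with at most $CN^6$ points, and put
$$\mathcal E=\sum_{z\in\Omega^\circ}\sum_bs(z,e_b)^p .$$

For $e=(a,b)$ let $\mu_e$ be the law of $x_{ab}$, and let $\mu_G$ be the standard complex Gaussian law. Under $\mathbb E_t$ the entries are independent with laws $\mu_e^t=(1-t)\mu_G+t\mu_e$. These laws satisfy (3) with $\max(B,2)$ in place of $B$. For $\chi\in\{0,1\}$ set
$$Z_\chi(t)=\sum_{\mathcal U\subset\mathcal T}\varpi(\mathcal U)\,\mathbb E_t\,e^{-H-\chi\mathcal E},$$
the barrier being absent when $\chi=0$.

**Proposition 1.** *$P_G(\Omega^+)\le\mathcal Z\le2P_G(\Omega)$, and $\mathcal Z/3\le Z_1(0)\le Z_0(0)\le3\mathcal Z$.*

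**Proposition 2.** *$|\ln Z_\chi(1)-\ln Z_\chi(0)|\preceq1$ for $\chi=0,1$, and $Z_1(1)\le4P_X(\Omega)$.*

Since $H=0$ when $\Omega^+$ contains no eigenvalue, $P_X(\Omega^+)\le Z_0(1)$. The two propositions therefore give Theorem 3 once $p$ is so large that $C_0\tau<\delta$.

## 3 Ginibre case

In this section $X=G$.

### 3.1 Correlations in presence of the soft wall

Let $r=1-(A+1)/\sqrt N$, so that the disk $\{|z|\le r\}$ is disjoint from $\Omega^+$. The kernel of the gas confined to this disk, extended to the whole plane, is
$$K(z,w)=\frac N\pi e^{-N(|z|^2+|w|^2)/2}\sum_{k=0}^{N-1}\frac{(Nz\bar w)^k}{k!\,q_{k+1}(r)} .$$
The central limit theorem and Chernoff's bound give $1/q_k(r)\le1+Ce^{-c(N-k)^2/N}$. Chernoff's bound for a Poisson variable of mean $N|z|^2$ then gives
$$K(z,z)\le\frac N\pi\mathbf 1_{|z|\le1}+CNe^{-cN(|z|-1)^2}. \tag{5}$$

For $g\ge0$ let
$$\operatorname{Det}(g)=\sum_n\frac1{n!}\int\det[K(w_i,w_j)]_{i,j\le n}\prod_ig(w_i)\,d^2w_i .$$
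This equals $\det(1+T_g)$ for a positive semidefinite matrix $T_g$ that is linear in $g$. Consequently
$$\operatorname{Det}(g_1+g_2)\le\operatorname{Det}(g_1)\operatorname{Det}(g_2),\qquad\operatorname{Det}(g)\le\exp\int g(z)K(z,z)\,d^2z. \tag{6}$$
For $\Sigma\subset\Omega^+$, let $V_\Sigma$ be the value of $V$ after deleting all clusters that meet $\Sigma$.

**Lemma 2.** *For $g\ge0$,*
$$\mathbb E\Big[e^{-V_\Sigma}\prod_k(1+g(z_k))\Big]\le\mathcal Z\operatorname{Det}\big(g+g\mathbf 1_{\Omega^+}+2\cdot\mathbf 1_\Sigma\big). \tag{7}$$
*Moreover,*
$$\mathbb E\big[e^{-V}\,\#\{k:\operatorname{dist}(z_k,\Omega)<\ell\}\big]=o(\mathcal Z). \tag{8}$$

*Proof.* We first claim that, for $f\ge0$,
$$\mathbb E\sum_{k_1,\dots,k_n\text{ distinct}}f(z_{k_1},\dots,z_{k_n})\,e^{-V(\text{other eigenvalues})}\le\mathcal Z\int f\,\det[K(w_i,w_j)]\,d^{2n}w. \tag{9}$$
Fix the configuration $\eta$ formed by the other eigenvalues in $\Omega^+$. As a function of the remaining $N-|\eta|$ variables, the Ginibre density is proportional to $\det K_\eta$. Here $K_\eta$ is the weighted reproducing kernel, in $L^2(\mathbb C\setminus\Omega^+,e^{-N|z|^2})$, of the polynomials of degree less than $N$ that vanish on $\eta$.

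Integrate the $N-|\eta|-n$ unmarked variables over $\mathbb C\setminus\Omega^+$. By the reproducing property, which holds for all $w_i\in\mathbb C$, the result is $\det[K_\eta(w_i,w_j)]$ times the density of $\eta$. Enlarging the polynomial space and decreasing its norm both increase the reproducing kernel, so $K_\eta\le K$ as positive kernels. Integrating against $e^{-V(\eta)}$ proves Eq. (9).

Now expand
$$\prod_k(1+g(z_k))=\sum_J\prod_{k\in J}(g+\mathbf 1_\Sigma)(z_k),$$
where $J$ ranges over the index sets containing every $k$ with $z_k\in\Sigma$. Let $J'$ index the other eigenvalues in the clusters that meet $J$. Then $V_\Sigma$ is at least the value of $V$ with $J\cup J'$ deleted, so Eq. (9) applies.

By Fischer's inequality and Eq. (5), each point of $J'$ can be removed from the determinant at the cost of a factor $CN$. Suppose $J$ has $m\ge1$ points in $\Omega^+$. The points of $J'$ are attached to these by a forest with edges shorter than $4\ell$. By Cayley's formula, integrating over them costs at most
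$$\sum_{n\ge0}\frac{m(m+n)^{n-1}}{n!}(C\kappa^2)^n\le2^m .$$
If $m=0$, then $J'$ is empty. This proves Eq. (7).

Finally, suppose $\operatorname{dist}(z_k,\Omega)<\ell$ and $|z_k|\le1+\ln N/\sqrt N$. Then the nearest lattice point is a site with $\varphi_j=1$, and deleting the cluster of $z_k$ lowers $V$ by at least $\lambda$. The same argument with $J=\{k\}$ bounds the left side of Eq. (8) by
$$2\mathcal Z\Big(N^{-2}\int K(z,z)\,d^2z+\int_{|z|>1+\ln N/\sqrt N}K(z,z)\,d^2z\Big)=o(\mathcal Z).\qquad\square$$

### 3.2 The resolvent at many points

Divide the plane into $\lfloor\sqrt N\rfloor$ equal angular sectors, and put $\ell'=\ell/(2L+4)$.

**Lemma 3.** *Let $w_1,\dots,w_m$ have modulus at least $r$ and lie within $3\ell$ of $m$ distinct sectors. Let $\Sigma\subset\Omega^+$ lie within $3\ell$ of the union of these sectors. For each $i$ let $\mathcal A_i$ be one of the following events, where $u_i$ is a deterministic unit vector:*

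*(a) more than $L$ eigenvalues lie within $3\ell$ of $w_i$;*

*(b) every eigenvalue is at distance at least $\ell'$ from $w_i$, and $s(w_i,u_i)^p\ge N^{-8}$.*

*Then $\mathbb E[e^{-V_\Sigma};\mathcal A_1\cap\dots\cap\mathcal A_m]\le N^{-10m}\mathcal Z$.*

*Proof.* Put $a_i(z)=N^{-1}\max(|z-w_i|,\ell')^{-2}$. Let $Y_i=\prod_k(1+a_i(z_k))$ in case (a), and $Y_i=|u_i^*R(w_i)|^2$ in case (b). Since $\kappa^{-L}=N$ and $p\tau=10$, in both cases
$$Y_i^p\ge cN^{p/2+12}\quad\text{on }\mathcal A_i. \tag{10}$$

*Averaging at fixed eigenvalues.* Suppose the eigenvalues satisfy the distance conditions in (b). We claim that
$$\mathbb E\Big[\prod_iY_i^p\,\Big|\,z_1,\dots,z_N\Big]\le4^{pm}\prod_k\Psi(z_k),\qquad\Psi(z)=\mathbb E\prod_i(1+a_i(z)\gamma)^p, \tag{11}$$
where $\gamma$ is exponential with mean one.

Write $G=U(\operatorname{diag}(z_k)+T)U^*$. Here $U$ is Haar unitary, $T$ is strictly upper triangular with independent complex Gaussian entries of variance $1/N$, and $U$, $T$ and the eigenvalues are independent [18, §6.4]. Let $U'$ be the matrix with rows $v^*U$, where $v$ runs through an orthonormal basis of the span of the $u_i$. For fixed $T$, $\prod_iY_i^p$ is a sum of terms $|F(U')|^2$, with $F$ a holomorphic polynomial of degree at most $pm$.

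A Gaussian matrix of the same shape as $U'$, with entries of variance $1/N$, can be written $DU'$. The factor $D$ is lower triangular and independent of $U'$. Its entries are independent, those below the diagonal are complex Gaussian, and those on the diagonal are positive with mean at least $1/2$. Split $F=\sum_\alpha F_\alpha$ according to the degree in each row. Then
$$\mathbb E[F(DU')\mid U']=\sum_\alpha\Big(\prod_k\mathbb ED_{kk}^{\alpha_k}\Big)F_\alpha(U').$$
The $F_\alpha(U')$ are orthogonal, so Jensen's inequality gives $\mathbb E|F(U')|^2\le4^{pm}\,\mathbb E|F(DU')|^2$. At this cost we replace the rows $u_i^*U$ by Gaussian rows $\tilde u_i$, which are jointly independent from one column to the next.

The row $y_i=\tilde u_i(w_i-\operatorname{diag}(z_k)-T)^{-1}$ satisfies
$$(w_i-z_k)\,y_i(k)=\tilde u_i(k)+\sum_{l<k}y_i(l)T_{lk}.$$
Therefore
$$1+|y_i|^2=\prod_k\big(1+a_i(z_k)\gamma_{ik}\big),$$
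where each $\gamma_{ik}$ is exponential with mean one given the first $k-1$ columns. In case (a) set $\gamma_{ik}=1$. Whatever the dependence between different $i$, Hölder's inequality bounds the conditional mean of $\prod_i\gamma_{ik}^{n_i}$ by $\mathbb E\gamma^{\sum n_i}$. Integrating the columns in reverse order proves Eq. (11).

*A bound on $\Psi$.* Let $b_i=\min(a_i,1)$ and $b=\sum_ib_i$. A disk of radius $\rho/\sqrt N$ contains at most $C(1+\rho)$ of the $w_i$, and at most two if $\rho=1$. With $d=\sqrt N(1-|z|)_+$, it follows that
$$b\le\frac C{1+d},\qquad\sum_i\ln(1+b_i\gamma)\le\min\big(b\gamma,\ C(1+\sqrt\gamma)\big).$$
Using $e^x\le1+x+x^2e^x$ for $x\ge0$, we obtain $\Psi\le1+g$ with
$$g=pb+Cb^2+C\sum_ia_i^{2p}\mathbf 1_{a_i>1}.$$

*Averaging over the eigenvalues.* We apply Eq. (7) to this $g$. Because $|w_i|\ge r$, comparing the unit disk with a half-plane gives
$$\frac N\pi\int_{|z|\le1}b_i\,d^2z\le\frac12\ln N+C .$$
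The integral of $Nb_i$ over a centered annulus of width $N^{-1/2}$ at depth $d$ is at most $C/(1+d)$. With Eq. (5), this yields
$$\int\big[(pb+Cb^2)(1+\mathbf 1_{\Omega^+})+2\cdot\mathbf 1_\Sigma\big]K(z,z)\,d^2z\le m\Big(\frac p2\ln N+C\Big).$$

For the singular terms of $g$, note that $K$ is at most $C$ times the infinite Ginibre kernel, as a positive kernel. The determinants of the latter are translation invariant, and radial functions act diagonally on monomials. Hence
$$\operatorname{Det}\big(Ca_i^{2p}\mathbf 1_{a_i>1}\big)\le\prod_{k\ge0}\Big(1+\frac C{k!}\int_0^1\frac{x^k\,dx}{\max(x,N\ell'^2)^{2p}}\Big)\le C\kappa^{-4p(2p+1)}\le CN .$$
By Eqs. (6) and (7), $\mathbb E[e^{-V_\Sigma}\prod_k\Psi(z_k)]\le(CN^{p/2+1})^m\mathcal Z$. Equations (10) and (11) now give the bound $(CN^{-11})^m\mathcal Z$. $\square$

### 3.3 Proof of Proposition 1

The inequality $P_G(\Omega^+)\le\mathcal Z$ is immediate, and $\mathcal Z\le2P_G(\Omega)$ follows from Eq. (8).

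Use Eq. (8) again, and apply Lemma 3 with $m=1$ and $\Sigma=\emptyset$ to each of the at most $CN^7$ terms of $\mathcal E$. This gives $\mathbb E[e^{-V};\mathcal E>1]=o(\mathcal Z)$. Since $H\le V$, we get $Z_1(0)\ge\mathcal Z/3$.

It remains to bound $Z_0(0)$. The sets with $|\mathcal U|>N$ have total weight at most $e^{-N}=o(\mathcal Z)$, so fix $\mathcal U$ with $|\mathcal U|\le N$. Call a site *bad* if none of its circles has $\theta_\Gamma=1$.

If event (a) fails at a bad site, one of its $L+1$ circles is at distance at least $\ell'$ from the spectrum. That circle has $S_\Gamma>1$, so event (b) occurs for one of the terms of $S_\Gamma$. Hence a sector containing a bad site realizes one of at most $N^5$ specified events of type (a) or (b).

Suppose the bad sites occupy exactly $m$ given sectors. Let $\Sigma$ be the union of the open disks of radius $2\ell$ around all sites in these sectors. At every other site $h_j=\varphi_j$, so $H\ge V_\Sigma$. Lemma 3 gives
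$$\mathbb Ee^{-H}\le\mathcal Z\sum_m\binom{\lfloor\sqrt N\rfloor}mN^{-5m}=(1+o(1))\mathcal Z .$$
Summing over $\mathcal U$ completes the proof. $\square$

## 4 More general entries

For $e=(a,b)$ write $X^{e,x}=X+xN^{-1/2}e_ae_b^*$. We denote by $\nabla^m$ the real derivative of order $m$ in $x\in\mathbb C$, and by $\partial_e$ the Wirtinger derivative at $x=0$. The following a priori estimate is proved in Appendix B.

**Lemma 4.** *Under (3) there is an event $\mathcal D$, of probability at least $1-\exp(-N^{1/2+\tau})$, on which the following hold.*

*(i) $\|X\|\le C$ and $\max|x_{ab}|\le N^{1/4+\tau}$.*

*(ii) Let $Y=X^{e,x}$ with $|x|\le N^{1/3}$, and let $u\in\mathcal T$. If $z$ belongs to $\Omega^\circ$ or to some $\Gamma^\circ$ and is not an eigenvalue of $Y$, then*
$$\|u^*(z-Y)^{-1}\|_4\preceq1+N^{-1/4}|u^*(z-Y)^{-1}| .$$

*(iii) Suppose that one of our circles encloses at most $L$ eigenvalues of $X$ and that $\|R\|\le N$ on it. Then every unit vector $v$ in the corresponding spectral subspace of $X^*$ has $\|v\|_4\preceq N^{-1/4}$.*

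### 4.1 Higher derivatives

**Lemma 5.** *Let $X\in\mathcal D$ and fix $\mathcal U$. If $\chi=1$, assume $\mathcal E(X)\le2N^{1/10}$. There are numbers $\sigma_e\ge0$ with*
$$\max_e\sigma_e\preceq N^{-1/4},\qquad\sum_e\sigma_e^4\preceq1,$$
*such that $H$ and $\chi\mathcal E$, evaluated at $X^{e,x}$, are smooth on $|x|\le N^{1/3}$ and satisfy there*
$$|\nabla(\chi\mathcal E)|\le\sigma_e,\qquad|\nabla^m(H+\chi\mathcal E)|\le\sigma_e^m\quad(m=2,3,4).$$

*Proof.* With $\xi=x/\sqrt N$, the rank-one formulas are
$$(z-X^{e,x})^{-1}=R+\frac{\xi\,Re_ae_b^*R}{1-\xi R_{ba}},\qquad\frac{\det(z-X^{e,x})}{\det(z-X)}=1-\xi R_{ba}. \tag{12}$$
Consider a net point $z$ and $u\in\mathcal T$ for which $s(z,u)$ and all the $s(z,e_b)$ are at most $N^\tau$. Put
$$\varepsilon_{z,u}(e)=N^{-1/2}\big(|u^*Re_a|+|R_{ba}|\big).$$
By Lemma 4(ii), $\|u^*R\|_4\preceq1$ and $\|e_b^*R\|_4\preceq1$. Therefore
$$\max_e\varepsilon_{z,u}(e)\preceq N^{-1/2},\qquad\sum_e\varepsilon_{z,u}(e)^4\preceq N^{-1}. \tag{13}$$
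Since $|e_b^*R|\preceq N^{1/4}$, Eq. (12) shows that $s(z,u)$ changes by a factor $1+o(1)$ on $|x|\le N^{1/3}$. It also shows that, on this disk,
$$|\nabla^ms^p|\preceq s^p\,\varepsilon_{z,u}(e)^m,\qquad1\le m\le4. \tag{14}$$

Call a circle *live* if, at $X$, it has $S_\Gamma\le3$ and encloses at most $L$ eigenvalues. On a live circle, Eq. (4) extends the bound $\|e_b^*R(z)\|_4\preceq1$ to all $z\in\Gamma$. By Eq. (12), no eigenvalue crosses the circle as $x$ varies.

Lemma 4(ii) lets us run the same argument from the base point $X^{e,x}$ back to $X$. Hence a circle with $\theta_\Gamma(X^{e,x})\ne0$ is live, and all other circles can be ignored.

Let $P_n(x)$ be the $n$-th power sum of the numbers $(z_k-\zeta_j)/\ell$, taken over the eigenvalues inside a live circle. The argument principle gives
$$P_n(x)-P_n(0)=-\frac n{2\pi i}\oint w^{n-1}\ln\big(1-\xi R_{ba}(\zeta_j+\ell w)\big)\,dw. \tag{15}$$
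Define
$$\varepsilon_j(e)^4=\sum_{\Gamma\text{ live around }\zeta_j}\Big(\sum_{z,u}s(z,u)^p\,\varepsilon_{z,u}(e)^4+N^{-2}\operatorname*{avg}_{z\in\Gamma}|R_{ba}(z)|^4\Big),$$
where $(z,u)$ runs over the terms of $S_\Gamma$. These numbers also satisfy Eq. (13). By Eqs. (14) and (15), Lemma 1, Hölder's inequality and the chain rule, $|\nabla^mh_j|\preceq\varepsilon_j(e)^m$ for $1\le m\le4$.

For $m\ge2$ we deduce $|\nabla^mH|\preceq(\sigma_e')^m$, where $\sigma_e'=\big(\sum_j\varepsilon_j(e)^2\big)^{1/2}$. Moreover $\max_e\sigma'_e\preceq\sqrt{M/N}\preceq N^{-1/4}$ and $\sum_e(\sigma_e')^4\preceq M^2/N\preceq1$.

If $\chi=1$, put $(\sigma_e'')^4=(1+\mathcal E)^3\sum s^p\,\varepsilon_{z,u}(e)^4$, the sum running over the terms of $\mathcal E$. If $\chi=0$, put $\sigma_e''=0$. Hölder's inequality gives $|\nabla^m(\chi\mathcal E)|\preceq(\sigma_e'')^m$ for $1\le m\le4$. Also $\max_e\sigma_e''\preceq N^{-2/5}$ and $\sum_e(\sigma_e'')^4\preceq N^{-3/5}$. We take $\sigma_e=N^{C_0\tau}(\sigma'_e+\sigma''_e)$. $\square$

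### 4.2 Cancellation in the first derivative

Call $\mathcal U$ *saturated* for $X$ if, for every $v\in\mathcal T$ with $k$ nonzero coordinates,
$$H(X,\mathcal U)-H(X,\mathcal U\cup\{v\})\le20k\ln N .$$

**Lemma 6.** *If $X\in\mathcal D$ and $\mathcal U$ is saturated for $X$, then $\sum_e|\partial_eH|^4\preceq1$.*

*Proof. Step 1: rank-one pieces.* We construct a representation
$$\partial_{ab}H=N^{-1/2}\sum_\iota\omega_\iota\,\alpha_\iota(a)\,\beta_\iota(b)+O(N^{-2}), \tag{16}$$
where $\omega_\iota\ge0$, $\sum\omega_\iota\le CM$, $\|\alpha_\iota\|_4\preceq1$ and $\|\beta_\iota\|_\infty\le N^{2\tau}$. It will also satisfy
$$\sum_{\iota:\ |v^*\beta_\iota|>N^{2\tau}}\omega_\iota\le C_1k \tag{17}$$
for every $v\in\mathcal T$ with $k$ nonzero coordinates, where $C_1$ depends only on $p$.

The derivative of $h_j$ falls either on $\varphi_j$ or on some $\theta_\Gamma$. Both are $p$-th powers, so $|\Theta'|\le C\Theta^{1-1/p}$ and $|\partial\varphi_j/\partial P_n|\le C\varphi_j^{1-1/p}$. Terms in which the differentiated factor is below $N^{-10}$ go into the error in Eq. (16). In the remaining terms, these derivatives are at most $CN^\tau$ times the factor itself.

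For a derivative of $\theta_\Gamma$ we use
$$\partial_{ab}\ln s(z,u)=N^{-1/2}(u^*Re_a)\,\beta(b),\qquad\beta=\frac{RR^*u}{\sqrt N+|u^*R|^2}.$$
We take $\iota=(\Gamma,z,u)$, this vector $\beta$, and
$$\omega_\iota=s(z,u)^p\,\varphi_j\,\theta_\Gamma\prod_{\Gamma'\ne\Gamma}(1-\theta_{\Gamma'}).$$
Then $\alpha_\iota(a)$ is $u^*Re_a$ times a scalar of modulus $\preceq1$. For every vector $v$,
$$|v^*\beta_\iota|\le N^{-1/4}|v^*R(z)|. \tag{18}$$

For a derivative of $\varphi_j$, Eq. (15) gives
$$\partial_{ab}\varphi_j=N^{-1/2+\tau}\varphi_j\,e_b^*B_je_a,\qquad B_j=\oint f(w)R(\zeta_j+\ell w)\,dw,$$
with $f$ a polynomial of bounded degree and coefficients. Any live circle around $\zeta_j$ can be used here. The matrix $B_j$ is the same for all of them, because the gradient of $\varphi_j$ determines it.

Fix one live circle. Let $y_1,\dots,y_n$, with $n\le L$, be an orthonormal basis of the corresponding spectral subspace of $X^*$. Then $B_j=\sum_lB_jy_ly_l^*$. We take
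$$\iota=(j,l),\qquad\omega_\iota=h_j,\qquad\alpha_\iota=\lambda N^{1/4+\tau}\bar y_l,\qquad\beta_\iota=N^{-1/4}B_jy_l .$$
Lemma 4(iii) gives $\|\alpha_\iota\|_4\preceq1$. By Eq. (4),
$$|v^*\beta_\iota|\le CN^{-1/4}\min_{\Gamma\text{ live around }\zeta_j}\ \max_{z\in\Gamma^\circ}|v^*R(z)|. \tag{19}$$

Taking $v=e_b$ in Eqs. (18) and (19) bounds $\|\beta_\iota\|_\infty$. Now suppose $|v^*\beta_\iota|>N^{2\tau}$, and add $v$ to $\mathcal U$. In the first case $\theta_\Gamma$ becomes zero, so $h_j$ drops by at least $\varphi_j\theta_\Gamma\prod_{\Gamma'\ne\Gamma}(1-\theta_{\Gamma'})$. In the second case $h_j$ drops to zero. Since $S_\Gamma\le3$ on live circles, the left side of Eq. (17) is at most $C$ times the total drop of $\sum_jh_j$. Saturation bounds this drop by $10k$, which proves Eq. (17).

*Step 2: sparse sums.* Write $\omega(J)=\sum_{\iota\in J}\omega_\iota$, and set
$$\mathcal N(m,k)=\max\Big\{\sum_{\iota\in J}\omega_\iota|\varsigma^*\beta_\iota|:\ \omega(J)\le m,\ \varsigma\in\{0,\pm1,\pm i\}^N,\ |\operatorname{supp}\varsigma|\le k\Big\}.$$
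For $k\le\sqrt N$, separating the indices counted in Eq. (17) gives
$$\mathcal N(m,k)\le N^{2\tau}m\sqrt k+\mathcal N(C_1k,k). \tag{20}$$
Splitting the support in two gives $\mathcal N(m,2k)\le2\mathcal N(m,k)$. Hence
$$\mathcal N(2C_1k,2k)\le4C_1N^{2\tau}k^{3/2}+2\mathcal N(C_1k,k).$$
We have $\mathcal N(C_1,1)\le C_1N^{2\tau}$, and induction gives $\mathcal N(C_1k,k)\le5C_1N^{2\tau}k^{3/2}$ for powers of two $k\le\sqrt N$. Inserting this in Eq. (20), we get $\mathcal N(m,k)\preceq m\sqrt k$ for powers of two $k\le\min(m,\sqrt N)$.

*Step 3: the $\ell^4$ norm.* Let $y=\sum_{\iota\in J}\omega_\iota f_\iota\beta_\iota$, with $|f_\iota|\le1$ and $\omega(J)=m$. Choose $\varsigma$ to follow the phases of the $k$ largest coordinates of $y$. By Step 2, the $k$-th largest modulus is $\preceq m/\sqrt k$ for all $k\le\min(m,\sqrt N)$. Since $m\preceq\sqrt N$, for $m\ge1$ we obtain
$$\|y\|_4^4\preceq m^4+\frac{Nm^4}{\min(m,\sqrt N)^2}\preceq Nm^2 .$$
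For $m<1$ the same bound follows from $\|\beta_\iota\|_\infty\le N^{2\tau}$.

Fix $a$. Group the $\iota$ into $O(\ln N)$ classes according to the dyadic size of $|\alpha_\iota(a)|$, and bound trivially those with $|\alpha_\iota(a)|<N^{-2}$. This gives
$$\Big\|\sum_\iota\omega_\iota\alpha_\iota(a)\beta_\iota\Big\|_4^4\preceq N\Big(\sum_\iota\omega_\iota|\alpha_\iota(a)|^2\Big)^2+N^{-4}.$$
By Cauchy–Schwarz, the sum over $a$ is $\preceq N\big(\sum\omega_\iota\big)\sum\omega_\iota\|\alpha_\iota\|_4^4+1\preceq N^2$. Equation (16) completes the proof. $\square$

### 4.3 Proof of Proposition 2

Let $\nu_{\chi,t}$ be the probability measure on pairs $(X,\mathcal U)$ whose partition function is $Z_\chi(t)$. We have $Z_0(t)\ge e^{-\lambda M}$ for all $t$. For $\chi=0$ we work on $[0,1]$. For $\chi=1$ we work on the largest interval $[0,t_1]\subset[0,1]$ on which
$$Z_1(t)\ge e^{-N^{1/10}}Z_0(t). \tag{21}$$
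This inequality holds at $t=0$ by Proposition 1.

*Typical pairs.* Call a pair *good* if $X\in\mathcal D$, $\mathcal U$ is saturated, and $\chi\mathcal E\le2N^{1/10}$. We claim that
$$\nu_{\chi,t}(\text{not good})\le N^{-8}. \tag{22}$$
The complement of $\mathcal D$ has probability at most $2\exp(-N^{1/2+\tau})/Z_\chi(t)$. By Eq. (21), the bound on $\mathcal E$ fails with probability at most $e^{-N^{1/10}}$. If saturation fails for $v$, then $v\notin\mathcal U$, and adding $v$ multiplies the weight of the pair by at least $\varpi_v^{-1}$. This map is injective, so the failure has probability at most $\varpi_v$. Summing over $v$ proves Eq. (22).

*One entry.* Differentiation in $t$ gives
$$\frac d{dt}\ln Z_\chi(t)=\sum_e\mathbb E_{\nu_{\chi,t}}\varrho_e,\qquad\varrho_e=\frac{\int e^{-H-\chi\mathcal E}\,d(\mu_e-\mu_G)}{\int e^{-H-\chi\mathcal E}\,d\mu_e^t},$$
where the integrals are over the entry $e$ alone. The bound $|\varrho_e|\le1/(t(1-t))$ always holds.

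At a good pair, let $f(x)$ be the value of $H+\chi\mathcal E$ when the entry $x_e$ is replaced by $x$. Put
$$\delta_e=2|\partial_eH|+\sigma_e+N^{1/4+\tau}\sigma_e^2 .$$
Lemmas 5 and 6 give $\sum_e\delta_e^4\preceq1$. Lemmas 4(i) and 5 give $|\nabla f(0)|\le\delta_e$. On $|x|\le N^{1/3}/2$, the function $F=e^{f(0)-f}$ therefore satisfies
$$|\ln F(x)|\le\delta_e|x|+\sigma_e^2|x|^2,\qquad|\nabla^4F(x)|\le C\delta_e^4(1+|x|)^4e^{\delta_e|x|+\sigma_e^2|x|^2}.$$
Outside this disk $F\le e^{f(0)}\le\exp(N^{1/2+\tau})$, while both laws have mass at most $\exp(-cN^{2/3})$ there.

By (3), the Taylor polynomial of $F$ of degree three has the same mean under $\mu_e$ and $\mu_G$. Also $\int F\,d\mu_e^t\ge ce^{-C\delta_e}$. Since $\sigma_e=o(1)$, the sub-Gaussian bound gives
$$|\varrho_e|\le C\delta_e^4e^{C\delta_e^2}+e^{-\sqrt N}.$$

*Integration in $t$.* Treat the entries with $\delta_e\le1$ and with $\delta_e>1$ separately, and use Eq. (22). For some deterministic $1\le\Lambda\preceq1$ we find
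$$\Big|\frac d{dt}\ln Z_\chi(t)\Big|\le\Lambda\min\Big(e^\Lambda,\frac1{t(1-t)}\Big)+\frac{N^{-6}}{t(1-t)} .$$
Where $t(1-t)\ge e^{-N}$, the right side integrates to at most $C\Lambda^2$. The remaining values of $t$ contribute $o(1)$, because $|Z_\chi'|\le2N^2$ and $Z_\chi\ge\exp(-N^{1/2+\tau})$. Hence
$$|\ln Z_\chi(t)-\ln Z_\chi(0)|\preceq1$$
on the interval considered.

Together with Proposition 1, this gives $\ln\big(Z_0(t_1)/Z_1(t_1)\big)\preceq1$. For large $p$, Eq. (21) is thus strict at $t_1$, and continuity forces $t_1=1$.

Finally, at a good pair with $\chi=1$, Eq. (4) and $\|X\|\le C$ exclude eigenvalues from $\Omega$. Equation (22) then gives $Z_1(1)\le4P_X(\Omega)$. This proves Proposition 2, and with it Theorem 3. $\square$

## 5 Conclusion

The IDF of [1] does not depend on the product formula from which it was obtained. It governs the largest modulus and the rightmost eigenvalue of every matrix satisfying (3), including matrices with discrete entries.

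Three restrictions remain. The third moments are used only in the Taylor expansion of Section 4.3; we expect that assumption to be unnecessary, but have not removed it. Real matrices would require a Pfaffian version of Section 3. Finally, the wall may enter the unit disk only to depth $O(N^{-1/2})$, so the left large deviations at speed $N^2$ are not covered.

## Appendix A. Construction of the detector

We prove Lemma 1 by induction on the number $n$ of points, identifying $n$-point multisets with $\mathbb C^n$ through their power sums. Put $r_n=2-2^{-n}$. We require in addition that deleting a point of modulus at least $r_n$ from an $n$-point multiset leaves $\varphi$ unchanged. Start with $\varphi(\emptyset)=0$.

Let $O$ be the open set of $n$-point multisets having a point of modulus greater than $r_{n-1}$. On $O$, let $\tilde\varphi$ be the value of $\varphi$ after deleting all such points. By induction, deleting any nonempty subcollection of them gives the same value. Near a given element of $O$, its deleted points remain separated from the others, and the power sums of the others vary holomorphically. Hence $\tilde\varphi$ is smooth on $O$.

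The complement of $O$ is compact. Choose a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ near this complement, and supported where all moduli are less than $r_n$. Then $\varphi=\vartheta+(1-\vartheta)\tilde\varphi$ has all the required properties. $\square$

## Appendix B. Delocalization

We prove Lemma 4. Part (i) is standard [19, §4.4].

Let $W=X^*$, and let $W_I$ consist of its rows indexed by a set $I$ with $|I|\le2\sqrt N$. Let $\mathcal S$ be a subspace of dimension at most $C\sqrt N$ that is determined by the other rows. The norm bound for matrices with independent isotropic sub-Gaussian rows [19, §4.6] gives
$$|W_Iv|\le CN^{-1/4+\tau}|v|\quad\text{for all }v\in\mathcal S, \tag{B1}$$
except with probability $2\exp(-N^{1/2+2\tau})$. Below we specify $\exp(O(\sqrt N\ln N))$ pairs $(I,\mathcal S)$. The event $\mathcal D$ requires (i), and (B1) for each of these pairs that meets the dimension bound.

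We use one elementary fact. If the $\lceil\sqrt N\rceil$ largest coordinates of a vector in $\mathbb C^N$ have Euclidean norm $\rho$, then its $\ell^4$ norm is at most $2\rho$.

*Part (ii).* For each $I$, each net point $z$ and each $u\in\mathcal T$, take
$$\mathcal S=\{v:\ ((\bar z-W)v)_{I^c}\in\mathbb C\,u_{I^c}\}.$$
Let $v=(\bar z-Y^*)^{-1}u$. Let $I$ consist of $b$ and the positions of the $\lceil\sqrt N\rceil$ largest coordinates of $Wv$. The matrices $Y^*$ and $W$ differ only in row $b$, and $\bar z-Y^*$ is invertible. So $v\in\mathcal S$ and $\dim\mathcal S\le|I|+1$, whence $\|Wv\|_4\preceq N^{-1/4}|v|$. Now use
$$\bar zv=u+Wv+\bar xN^{-1/2}v_ae_b .$$
Since $|z|\ge1/2$, the last term can be absorbed, and (ii) follows.

*Part (iii).* Let $\mathsf V$ be an $N\times n$ isometry onto the spectral subspace, with $n\le L$, so that $W\mathsf V=\mathsf VT$. The matrix $T$ has bounded norm and eigenvalues of modulus at least $1/2$. Hence $\|T^{-1}\|\le C$.

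Define $\mathcal L_T\mathsf Y=W\mathsf Y-\mathsf YT$ on $N\times n$ matrices. If the columns of $\mathsf Y$ lie in the complementary spectral subspace, then
$$\mathsf Y=-\frac1{2\pi i}\oint_{\bar\Gamma}(\zeta-W)^{-1}(\mathcal L_T\mathsf Y)(\zeta-T)^{-1}d\zeta ,$$
where $\bar\Gamma$ is the conjugate circle, oriented positively. It follows that $\|\mathsf Y\|_{HS}\le N^2\|\mathcal L_T\mathsf Y\|_{HS}$. So the map $\mathsf Y\mapsto(\mathcal L_T\mathsf Y)_{I^c}$ is bounded below by $N^{-2}$ on a subspace of codimension at most $n^2+n|I|$.

Choose $T'$ within $N^{-5}$ of $T$ from a deterministic net of cardinality $N^C$. The map $\mathsf Y\mapsto(\mathcal L_{T'}\mathsf Y)_{I^c}$ depends only on the rows outside $I$. Its right singular vectors with singular value below $N^{-2}/2$, kernel included, span a space of dimension at most $n^2+n|I|$. The matrix $\mathsf V$ is within $CN^{-3}$ of this space.

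Take for $\mathcal S$ the span of the columns of all matrices in this space. Then (B1) and (i) give $\|Wv'\|_4\preceq N^{-1/4}|v'|$ for every $v'$ in the range of $\mathsf V$. Each unit vector in that range equals $Wv'$ for such a $v'$ with $|v'|\le C$. This proves (iii). $\square$

## Appendix C. Ginibre hole probabilities: large $N$ analysis

### C.1 Circular wall: proof of Theorem 1

We make the computation of [1] uniform in $-A-1\le y\le\sqrt{\ln N}+1$. Put $w=1+y/\sqrt{2N}$ and $k=N-v\sqrt{2N}$. For $0\le v\le\ln N$, Cramér's moderate deviation theorem for sums of exponential variables gives
$$1-q_k(w)=\tfrac12\operatorname{erfc}(y+v)\,\big(1+O(N^{-1/3})\big).$$
The terms with $v>\ln N$ contribute $O(e^{-c\ln^2N})$ to $\ln Q_N^G(w)$. The others form a monotone Riemann sum, and $|\phi_I'(y)|\le C(1+|y|)\phi_I(y)$ in our range. Equation (1) therefore yields
$$-\ln Q_N^G(w)=\sqrt{2N}\,\phi_I(y)\,\big(1+O(N^{-1/3})\big). \tag{C1}$$

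Theorem 3, applied to exteriors of disks, gives
$$e^{-N^\delta}Q_N^G(w-N^{-1/2-\epsilon})\le Q_N(w)\le e^{N^\delta}Q_N^G(w+N^{-1/2-\epsilon}).$$
These shifts change $\phi_I(y)$ by a factor $1+O(N^{-\epsilon}\sqrt{\ln N})$. Theorem 1 follows after decreasing $\epsilon$. $\square$

### C.2 Straight wall: proof of Theorem 2

Take $A>|y|+1$ and $r$ as in Section 3.1. Let $K_N$ be the Ginibre kernel. For $\Omega\subset\{|z|\ge r\}$,
$$\mathcal F(\Omega):=-\ln P_G(\Omega)=-\operatorname{Tr}\ln(1-\mathbf 1_\Omega K_N\mathbf 1_\Omega),$$
and the operator $\mathbf 1_\Omega K_N\mathbf 1_\Omega$ has norm at most $1-q_N(r)\le1-c$.

Put $d_z=\sqrt N(|z|-1)_+$. The terms of the series for $K_N$ have unimodal moduli. Abel summation and Stirling's formula then give, for $|z|,|w|\ge r$,
$$|K_N(z,w)|\le\frac{CNe^{-c(d_z^2+d_w^2)}}{1+\sqrt N\,|\arg(z\bar w)|}. \tag{C2}$$

Cut the plane into $n=\lfloor N^{3/8}\rfloor$ equal sectors. Let $\Omega_i$ be the resulting pieces of $\Omega$, and let $d_i=\inf_{\Omega_i}d_z$. Expand $\operatorname{Tr}\ln$ to second order around the block diagonal part of the operator. The linear term vanishes, and the remainder is at most $C$ times the squared Hilbert–Schmidt norm of the off-diagonal part. By Eq. (C2),
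$$\Big|\mathcal F(\Omega)-\sum_i\mathcal F(\Omega_i)\Big|\le C\ln N\sum_ie^{-cd_i^2},\qquad\mathcal F(\Omega_i)\le CN^{1/8}e^{-cd_i^2}. \tag{C3}$$

First take $\Omega=\{|z|>1+y'/\sqrt{2N}\}$, with $y'\ge-A$ bounded. By rotation invariance and Eqs. (C1) and (C3), each piece has
$$\mathcal F(\Omega_i)=\frac{\sqrt{2N}}n\big(\phi_I(y')+o(1)\big),$$
uniformly in $y'$.

Now take $\Omega=\{\operatorname{Re}z>1+y/\sqrt{2N}\}$. On the ray of angle $(2N)^{-1/4}s$, the wall lies at $y'=y+s^2/2+o(1)$, locally uniformly in $s$. Each sector covers an $s$-interval of length $2\pi(2N)^{1/4}/n=o(1)$. Since $\mathcal F$ is monotone, each piece with bounded $s$ is squeezed between two circular pieces with the same asymptotics.

For all pieces $d_i\ge cs^2-C$. Hence Eq. (C3) controls the contribution of large $|s|$, and it bounds the error from cutting by $CN^{1/8}\ln N$. The Riemann sum gives $\mathcal F(\Omega)\sim(2N)^{1/4}\psi(y)$. Since $\psi$ is continuous, Theorem 3 with $\delta<1/4$ transfers this to $X$. $\square$
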